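# Deep Reward Models Provably Extrapolate: Offline Fine-Tuning of Diffusion Models without Covering the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline design methods fit a reward model to past experiments and fine-tune a diffusion model against it, hoping to surpass every measured design. The reward models are usually deep networks, for which this hope has lacked a guarantee. We prove that deep, fully connected ReLU networks extrapolate. At any fixed depth, two generic networks of the same architecture differ, anywhere in the design space, by at most a polynomial factor times their root-mean-square difference on the offline distribution. The data need only cover the *corners* of one network, where a bounded number of its neurons switch simultaneously. This condition holds with high probability for a network with Gaussian parameters and any pre-trained diffusion model with a fixed level of terminal noise, even when all designs above the median are removed. Polynomially many noisy labels of below-median designs then suffice to approach the global optimum. The guarantees are statistical: regression and fine-tuning are treated as oracles.

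## 1 Introduction

In offline design, one has a table of past experiments and a generative model of valid designs, and must propose designs better than those in the table. A common recipe fits a reward model to the table and fine-tunes the generative model against it. Uehara et al. (2024) develop a conservative version of this recipe, BRAID. In their sequence experiments they delete the best 5% or 40% of the measurements, and the fine-tuned model surpasses those that remain. They attribute this to extrapolation by the reward model.

Their theory does not yet explain this for neural networks. Their general bound assumes a calibrated uncertainty oracle and competes only with distributions that the data cover. Their refined bound allows extrapolation for finite-dimensional linear models, but for universal kernels it reduces to the same coverage requirement (Proposition 1). Moreover, learning ReLU networks uniformly takes exponentially many samples in the worst case (Berner et al., 2023). The question is therefore what the data must contain for a deep network to be trusted away from them.

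We show that it suffices for the data to contain points where small groups of neurons switch together. At depth $D$, groups of $2D+2$ neurons are enough, whatever the width. These points may have low reward and lie far from the optimum.

Our main result, Theorem 1, bounds the uniform error of a deep ReLU reward model by a polynomial multiple of its error on the offline distribution. It supplies a calibrated uncertainty oracle and a regret bound against every comparator (Theorem 2). We then prove that its hypotheses hold for networks with standard Gaussian initialization, even if only the worse half of the designs is ever labeled (Theorem 3). To our knowledge, this is the first polynomial sample bound for uniformly recovering, or globally optimizing, a deep fully connected ReLU network from noisy, passively collected labels.

## 2 Related Works

**Offline model-based optimization.** Optimization from samples can be impossible even when prediction is easy (Balkanski et al., 2017). Positive results use linear structure (Yuan et al., 2023; Uehara et al., 2024) or a decomposition of the reward over small groups of variables (Kuba et al., 2024). Lyu et al. (2026) study ranking objectives. In our setting every neuron depends on every input, and all features must be learned.

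**Extrapolation and uniform recovery.** A single neuron that never fires on the data can hide the optimum (Dong et al., 2021). Dong and Ma (2023) prove polynomial uniform recovery for sufficiently smooth Gaussian random fields, and show that it fails for shallow networks of unbounded width. Kalavasis et al. (2024) prove transfer inequalities for low-degree polynomials. Chandrasekaran et al. (2025) treat neural networks under distribution shift, with a learner that may reject the test distribution. The closest result is that of Xu et al. (2021), who obtain uniform error bounds for one hidden ReLU layer with separated unit weights and uniform data on the sphere. We allow any fixed depth and data that omit all good designs.

**Identifiability of deep ReLU networks.** Exact function values can determine a deep network up to permutation and scaling (Phuong and Lampert, 2020; Bona-Pellissier et al., 2023; Grigsby et al., 2023). Rolnick and Kording (2020) and Carlini et al. (2020) recover weights from precise, adaptively chosen queries. We borrow the observation of Rolnick and Kording that the switching surface of a later neuron bends where it crosses that of an earlier one. Our covered corners are a quantitative, higher-order form of the intersection conditions in their work and in Grigsby et al. These results do not bound the effect of a small mean-square error, and in general no such stability holds (Petersen et al., 2021).

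## 3 Preliminaries

### 3.1 Offline Design with a Pre-Trained Diffusion Model

The design space $\mathcal X$ is the closed ball of radius $R\ge1$ about the origin in $\mathbb R^d$. The pre-trained model and the offline designs have densities $p_{\rm pre}$ and $p_{\rm off}$, which vanish outside $\mathcal X$. We observe $n$ independent pairs with $x_i\sim p_{\rm off}$ and $y_i=r(x_i)+\xi_i$, where $\mathbb E[e^{u\xi_i}\mid x_i]\le e^{u^2/2}$ for all $u$. Write $\|h\|_{\rm off}^2=\mathbb E_{p_{\rm off}}[h^2]$.

Following Uehara et al. (2024), a generative model $\pi$ is scored by
$$J_\alpha(\pi)=\mathbb E_\pi[r]-\alpha\,\mathrm{KL}(\pi\|p_{\rm pre}).$$
Their Theorem 1 shows that KL-regularized fine-tuning against a reward model $\hat r$, over unrestricted denoising policies, produces $\hat\pi_\alpha\propto e^{\hat r/\alpha}p_{\rm pre}$. We take this step as given.

### 3.2 Challenge: Leaving the Offline Data

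For a reproducing kernel Hilbert space $\mathcal K$, the refined bound of Uehara et al. scales with the least $\bar C_\pi$ such that $\mathbb E_\pi[h^2]\le\bar C_\pi\|h\|_{\rm off}^2$ for all $h\in\mathcal K$.

**Proposition 1.** *If $\mathcal K$ is dense in $C(\mathcal X)$, as it is for Gaussian and Matérn kernels, then $\pi\le\bar C_\pi\,p_{\rm off}$ whenever $\bar C_\pi<\infty$.*

*Proof.* The defining inequality extends to all continuous $h$. Every nonnegative continuous function is the square of one. ∎

Depth creates a further difficulty. Write $t_+=\max(t,0)$, and for $c\ge0$ consider
$$f_c(x)=\big((x_1)_+-c\,(x_2/2-x_1)_+-1/2\big)_+ .$$
All three neurons switch inside the unit disc, yet on that disc $f_c$ does not depend on $c$. At $x=(2,8)$ we have $f_{1/4}=1$ and $f_1=0$. Seeing each neuron switch separately is thus insufficient, even with infinite data.

### 3.3 Deep ReLU Networks

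Fix an architecture with $d\ge2$ inputs and $D$ hidden layers, each of width at least two:
$$z^{(1)}=W^{(1)}x+b^{(1)},\qquad z^{(l+1)}=W^{(l+1)}\big(z^{(l)}\big)_++b^{(l+1)},\qquad f=z^{(D+1)}\in\mathbb R .$$
There are $N$ hidden neurons. Neuron $j$ has layer $l(j)$ and pre-activation $z_j$. The output has index $o$, so $f=z_o$. For a set $S$ of neurons, $z_S=(z_j)_{j\in S}$.

A *gate assignment* $e\in\{\pm1\}^N$ replaces the ReLU at neuron $i$ by the identity if $e_i=+1$, and by zero otherwise. This makes every pre-activation an affine function $z_j^e$ of $x$, and we write $f^e=z_o^e$. Let $e^{(i)}$ denote $e$ with its $i$th sign flipped.

Let $\kappa^e_{ji}$ be the sum, over paths from $i$ to $j$ whose intermediate gates are open, of the product of the weights. This is the back-propagated derivative of $z_j$ with respect to the output of $i$. It does not depend on $e_i$, it vanishes unless $l(i)<l(j)$, and it equals $W_{ji}$ for consecutive layers. We will repeatedly use
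$$z_j^e-z_j^{\tilde e}=\sum_{i:\,e_i\ne\tilde e_i}e_i\,\kappa^{\tilde e}_{ji}\,z_i^e. \tag{1}$$
To see this, stack the network as $z^e=z_0(x)+\mathbf W\Gamma_ez^e$, where $\mathbf W$ is strictly triangular and $\Gamma_e$ is the diagonal gate matrix. Subtract the equations for $e$ and $\tilde e$, and use $\kappa^{\tilde e}=(I-\mathbf W\Gamma_{\tilde e})^{-1}\mathbf W$.

## 4 Generic Reward Models with Covered Corners

We use one size parameter $M\ge\max\{2,d,N,R\}$. The first definition restricts the reward models that the learner may use. The second says what the offline data must contain.

### 4.1 Avoiding Degenerate Reward Models

**Definition 1 (Generic networks).** The class $\mathcal F_M$ consists of the networks with the given architecture that satisfy the following.

- **(G1)** All weights and biases have magnitude at most $M$.
- **(G2)** All entries and all $2\times2$ minors of $W^{(1)},\dots,W^{(D)}$ have magnitude at least $1/M$.
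- **(G3)** For every nonempty set $S$ of at most $2D+3$ neurons and every $t>0$,
$$p_{\rm pre}\big(\max_{j\in S}|z_j|\le t\big)\le M\,t^{|S|-1/2}.$$

Condition (G3) prevents switching surfaces from piling up. It depends on the pre-trained model but on no labels. Conditions (G2) and (G3) are mild: they hold with high probability, for polynomial $M$, whenever the parameters are independent with polynomially bounded densities (Appendix B.4).

### 4.2 Covering Corners Instead of Designs

The *corner* of a set $S$ of neurons is $\{z_S=0\}$. At a point $y$, a *pattern* $e\in\{\pm1\}^S$ defines a gate assignment by giving the other neurons their signs at $y$. The superscript "$-$" denotes the all-negative pattern.

A point $y$ of the corner is *clean* if:

- **(C1)** $|z_j(y)|\ge1/M$ for every hidden neuron $j\notin S$;
- **(C2)** the matrix with rows $\nabla z_j^-$, $j\in S$, has full row rank and least singular value at least $1/M$;
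- **(C3)** $|\kappa^e_{oj}|\ge1/M$ for every $j\in S$ and every pattern $e$.

Thus only the neurons of $S$ switch at $y$, they switch in independent directions, and each affects the output. Let $Z_S$ be the set of clean points, and let
$$q(y)=\operatorname*{ess\,inf}_{|x-y|<1/M}\min\{p_{\rm off}(x),p_{\rm pre}(x)\}.$$

**Definition 2 (Covered corners).** A set $S$ is *covered* if
$$\int_{Z_S}q\,d\mathcal H^{d-|S|}\ge1/M,$$
where $\mathcal H$ is Hausdorff measure. A network has *covered corners* if there is a set $S_0$, consisting of two neurons from each hidden layer, such that $S_0\cup\{i,j\}$ is covered for all hidden neurons $i,j$, possibly equal.

The definition refers to no comparator and to no high-reward design.

## 5 Fine-Tuning with Deep Reward Models

**Algorithm 1**

1. **Require:** an architecture, parameters $M$ and $\alpha$, and a pre-trained diffusion model.
2. Fit $\hat r\in\arg\min_{g\in\mathcal F_M}\sum_i(g(x_i)-y_i)^2$.
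3. **Output:** the fine-tuned model $\hat\pi_\alpha\propto e^{\hat r/\alpha}p_{\rm pre}$.

The algorithm imposes no penalty for leaving the offline data. The following inequality shows that none is needed. Primes denote quantities belonging to $g$.

**Theorem 1 (Extrapolation inequality).** *For each $D$ there is a constant $C$ with the following property. If $f,g\in\mathcal F_M$ and $f$ has covered corners, then*
$$\sup_{x\in\mathcal X}|f(x)-g(x)|\le M^C\,\|f-g\|_{\rm off}.$$
*If moreover $\|f-g\|_{\rm off}\le M^{-C}$, the hidden neurons also agree. There are a layer-preserving permutation $\sigma$ and scalars with $M^{-C}\le|\lambda_j|\le M^C$ such that every $z'_{\sigma j}-\lambda_jz_j$ obeys the same uniform bound.*

**Remark 1 (Novelty of Theorem 1).** A network can have exponentially many linear regions, almost none of which contain an offline design. The theorem controls all of them, with a constant polynomial in the width and the dimension. It allows layers to expand, and it does not require $g$ to start near $f$ in parameter space.

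### 5.1 Sketch of the Proof of Theorem 1

The full proof is in Appendix A.

Consider a covered corner of $k$ neurons of $f$. Its $\eta$-neighborhood has mass at least of order $\eta^k$. By (G3), the set where $k+1$ neurons of $g$ nearly switch has mass at most of order $\eta^{k+1/2}$. Hence there is a small ball on the corner in which $g$ is close to $f$ and at most $k$ neurons of $g$ switch.

In that ball $f$ has $2^k$ distinct affine pieces, and $g$ has at most $2^k$. The pieces must therefore match bijectively. Continuity forces the matching to preserve adjacency, so it is an automorphism of the $k$-cube. It thus comes from a matching of neurons.

The neurons of $S_0$ appear in every corner we use. Together with (G2), they force all the local matchings to agree. Induction over layers then extends the agreement to the whole design space.

## 6 Regret Guarantee

**Theorem 2 (Regret against every comparator).** *Suppose that $\sup_{\mathcal X}|r-f|\le\zeta\le1$ for some $f\in\mathcal F_M$ with covered corners. For a constant $C=C(D)$, with probability at least $1-\delta$,*
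$$\sup_{\mathcal X}|\hat r-r|\le\varepsilon_n:=M^C\Big(\zeta+\sqrt{\log(2n/\delta)/n}\Big).$$
*On this event, for every $\alpha>0$ and every distribution $\pi$ on $\mathcal X$,*
$$J_\alpha(\pi)-J_\alpha(\hat\pi_\alpha)\le\min\Big\{2\varepsilon_n,\ \frac{\varepsilon_n^2}{2\alpha}\Big\}.$$

The constant function $\varepsilon_n$ is therefore a calibrated uncertainty oracle in the sense assumed by Uehara et al. The regret bound contains no density ratio, and $\pi$ may be supported entirely outside the offline distribution. We next verify the hypotheses in high dimension.

**Example (Networks with Gaussian parameters).** Fix $D$, $A\ge1$ and $s\in(0,1]$.

- *Reward.* The widths $m_0=d,m_1,\dots,m_D$ lie in $[m,m^A]$, and $4\sqrt d\le R\le m^A$. The reward $r$ is a network with independent parameters $W^{(l)}_{ji}\sim N(0,2/m_{l-1})$ and $b_j\sim N(0,1)$.
- *Pre-trained model.* Let $\nu$ be any distribution on the ball of radius $\sqrt d$, chosen independently of $r$. Let $p_{\rm pre}$ be $\nu*N(0,s^2I)$ conditioned on $\mathcal X$. This describes any diffusion model whose last step adds Gaussian noise of level $s$ to a point of that ball.
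- *Offline designs.* Let $\mathrm{med}$ be a median of $r$ under $p_{\rm pre}$. We require only
$$p_{\rm off}\ge p_{\rm pre}\,\mathbf 1\{r\le\mathrm{med}\}. \tag{2}$$

Condition (2) holds if $p_{\rm off}$ is $p_{\rm pre}$ conditioned on its worst 50%, 60% or 95% of designs, ranked by true reward.

**Theorem 3 (Typical networks have covered corners).** *There is $C=C(D,A,s)$ such that, for all large $m$, the following hold with probability at least $1-1/m$ over $r$, with $M=m^C$.*

1. *The network $r$ belongs to $\mathcal F_M$ and has covered corners for every $p_{\rm off}$ satisfying (2).*
2. *$|\mathrm{med}|\le C\sqrt{\log m}$, whereas $\max_{\mathcal X}r\ge m^{1/5}/2$.*

**Corollary 1 (Outperforming the offline data).** *In this example there is $C'=C'(D,A,s)$ with the following property. If $m$ is large, $0<\varepsilon<1/2$, $n\ge m^{C'}\varepsilon^{-2}\log(1/\varepsilon)$ and $\alpha\le m^{-C'}\varepsilon^2$, then with probability at least $1-2/m$,*
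$$\mathbb E_{\hat\pi_\alpha}[r]\ge\max_{\mathcal X}r-\varepsilon .$$

When only the worse half is labeled, every offline design has reward at most $C\sqrt{\log m}$. The fine-tuned model nevertheless attains expected reward at least $m^{1/5}/2-\varepsilon$. The proofs are in Appendix B.

## 7 Summary

A generic deep ReLU reward model that is accurate on the offline distribution is accurate everywhere, provided the data cover the low-order corners of the true network. For networks with Gaussian parameters, below-median designs already cover them.

The result has limits. The exponents are not optimized, and they grow with $D$ and $1/s$. We give no efficient algorithm for the regression or the fine-tuning. The architecture is known, and designs must have a density, which excludes exactly discrete sequences. We do not know whether the genericity constraint on the fitted network can be removed.

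## Appendix A. Proofs of the General Results

### A.1 Preparation

Put $\epsilon=\|f-g\|_{\rm off}$. We write $a\lesssim b$ if $a\le M^Cb$ for some $C=C(D)$, and $a\approx b$ if $|a-b|\lesssim\epsilon$. Affine functions are measured in the norm $\|\ell\|=\sup_{\mathcal X}|\ell|$, which bounds $|\nabla\ell|$.

By (G1), in both networks all $\|z_j^e\|$ and $|\kappa^e_{ji}|$ are $\lesssim1$. All pre-activations are $L$-Lipschitz for some $1\le L\lesssim1$. In particular $|f-g|\lesssim1$ on $\mathcal X$, so we may assume $\epsilon\le M^{-C_*}$, where $C_*$ is chosen after all other constants. **A quantity then cannot be both $\approx0$ and of magnitude $\gtrsim1$.**

The volume $\omega_d$ of the unit ball satisfies $2^{-k}\le\omega_{d-k}/\omega_d\le d^{k/2}$. Hence the one-dimensional marginals of the uniform law on a ball of radius $\eta$ have density at most $\sqrt d/\eta$. If an affine $\ell$ satisfies $|\ell|\le t$ on a fraction $\theta$ of the ball, it follows that $|\nabla\ell|\le2t\sqrt d/(\theta\eta)$. This gives the following.

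**Fact 1.** *If an affine $\ell$ is $\approx0$ on a fraction $\gtrsim1$ of a ball in $\mathcal X$ of radius $\gtrsim1$, then $\|\ell\|\lesssim\epsilon$.*

### A.2 Choosing a Ball on Each Corner

**Lemma 1.** *Let $S$ be covered for $f$, with $k=|S|\le2D+2$. There is an open ball $B\subset\mathcal X$ of radius $\eta\gtrsim1$, centered at a clean point, such that:*

1. *the hidden neurons of $f$ outside $S$ do not vanish in $B$;*
2. *the set $S'$ of hidden neurons of $g$ that vanish somewhere in $B$ has at most $k$ elements;*
3. *the average of $(f-g)^2$ over $B$ is $\lesssim\epsilon^2$.*

*Proof.* Take $\eta\le1/(4LM)$. By (C1), the neurons outside $S$ keep their signs within distance $2\eta$ of a clean point, which gives the first property. In that neighborhood, $z_S(x)=0$ implies $z_S^-(x)=0$. By (C2), the intersection of $Z_S$ with any ball of radius $\eta$ thus lies in one affine subspace of dimension $d-k$. Its measure is at most $\omega_{d-k}\eta^{d-k}$.

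For $u\ge0$ and $p\in\{p_{\rm off},p_{\rm pre}\}$, Fubini's theorem now gives
$$\int_{Z_S}\Big(\frac1{\omega_d\eta^d}\int_{B(y,\eta)}u\Big)\,q(y)\,d\mathcal H^{d-k}(y)\le\Big(\frac{\sqrt d}{\eta}\Big)^k\,\mathbb E_p[u]. \tag{3}$$

Call $y$ *crowded* if $k+1$ neurons of $g$ each vanish somewhere in $B(y,\eta)$. Those neurons then have magnitude at most $2L\eta$ throughout the ball. Apply (3) with $p=p_{\rm pre}$ and with $u$ the indicator that some $k+1$ neurons of $g$ are this small. By (G3), the crowded points have $q\,d\mathcal H^{d-k}$-mass at most
$$(\sqrt d/\eta)^kN^{k+1}M(2L\eta)^{k+1/2}\lesssim\eta^{1/2}.$$
For a suitable $\eta\gtrsim1$, this is at most $1/(2M)$. The other clean points then have mass at least $1/(2M)$. By (3) with $p=p_{\rm off}$ and $u=(f-g)^2$, one of them satisfies the third property and has $q(y)>0$. The latter implies $B\subset\mathcal X$. ∎

### A.3 Matching the Neurons at One Corner

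**Lemma 2.** *In the setting of Lemma 1, there are a bijection $\sigma:S\to S'$ and scalars with $1\lesssim|\lambda_j|\lesssim1$ for which the following hold, with $\sigma o=o$ and $\lambda_o=1$.*

*(a) For each pattern $e$, there is a set $\Omega_e$ occupying a fraction $\gtrsim1$ of $B$. On it, $f$ has pattern $e$ and $z'_{\sigma j}\approx\lambda_jz_j$ for all $j\in S\cup\{o\}$.*

*(b) If $i,j\in S$ and $l(j)=l(i)+1$, then $\kappa'_{\sigma j,\sigma i}\,|\lambda_i|\approx\lambda_jW_{ji}$ for some gate assignment of $g$.*

*Proof.* Gates outside $S$ and $S'$ are constant on $B$, so we index the affine pieces of both networks by patterns.

**Step 1: Local coordinates.** Apply (1) to the actual pattern at $x\in B$ and any fixed pattern $e$. For every $j$, including $o$,
$$z_j(x)=z_j^e(x)+\sum_{i\in S}\kappa^e_{ji}\,\big(-e_iz_i(x)\big)_+. \tag{4}$$
In particular, $z_S^-=\Phi(z_S)$ on $B$, where $\Phi(v)=v-\kappa^-v_+$ and $\kappa^-$ is restricted to $S\times S$. This matrix is strictly triangular, so $\Phi$ is a homeomorphism of $\mathbb R^S$. Both $\Phi$ and $\Phi^{-1}$ are $L_1$-Lipschitz for some $L_1\lesssim1$.

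By (1), $z_S^-$ is the image of $z_S^e$ under a unit triangular matrix with entries $\lesssim1$. Condition (C2) therefore gives, for every $e$,
$$\Big|\sum_{j\in S}c_j\nabla z_j^e\Big|\gtrsim|c|\qquad(c\in\mathbb R^S). \tag{5}$$

Define the open convex sets
$$Q(v,\rho)=\{x\in B:\ |z_S^-(x)-\Phi(v)|<\rho/L_1\}.$$
On $Q(v,\rho)$ we have $|z_S-v|<\rho$. This set is the part of $B$ lying over a $k$-dimensional ellipsoid of volume $\gtrsim\rho^k$.

Choose $\rho_0\gtrsim1$ so small that, whenever $|v|_\infty\le2\rho_0$ and $\rho\le\rho_0$, the ellipsoid is within $\eta/(2\sqrt d)$ of the center of $B$. There, the $k$-dimensional marginal of the uniform law on $B$ has density at least $\frac12(2\eta)^{-k}$. Hence $Q(v,\rho)$ occupies a fraction $\gtrsim\rho^k$ of $B$. If $\rho\gtrsim1$, the average of $(f-g)^2$ over it is $\lesssim\epsilon^2$.

**Step 2: The pieces match bijectively.** On $Q(2\rho_0e,\rho_0)$ we have $e_jz_j\ge\rho_0$ for all $j\in S$. By Markov's inequality, $f\approx g$ on half of this set. Since $g$ has at most $2^k$ patterns, it uses a single pattern $\psi(e)$ on a subset $\Omega_e$ of that half occupying a fraction $\gtrsim1$ of $B$. Fact 1 gives
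$$g^{\psi(e)}\approx f^e. \tag{6}$$
By (1), (5) and (C3), $\|f^e-f^{\tilde e}\|\gtrsim1$ whenever $e\ne\tilde e$. So $\psi$ is injective. It follows that $|S'|=k$ and that $\psi$ is a bijection.

Fix $e$. By (1), (5), (6) and (C3), the $k$ gradients of $g^{\psi(e)}-g^{\psi(e^{(j)})}$, $j\in S$, are linearly independent. By (1) for $g$, they lie in the span of the $k$ vectors $\nabla z_i'^{\,\psi(e)}$, $i\in S'$. Those vectors are therefore independent, and so are the vectors $\nabla z_i'^{\,-}$. As in Step 1, $z'_{S'}$ is a homeomorphism composed with the surjective affine map $z_{S'}'^{\,-}$. Thus **$z'_{S'}$ is an open map on $B$.**

**Step 3: The matching preserves adjacency.** Fix $e$ and $j\in S$. By (4), $f-f^{\tilde e}=h_{\tilde e}(z_S)$ on $B$, where
$$h_{\tilde e}(v)=\sum_{i\in S}\kappa_{oi}^{\tilde e}(-\tilde e_iv_i)_+ .$$
Set $v_j=0$, and for $i\ne j$ draw $e_iv_i$ independently and uniformly from $[\rho_0,2\rho_0]$. Then $h_e(v)=h_{e^{(j)}}(v)=0$.

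Put $\mu=2^{-k-3}\rho_0/M$. For any other $\tilde e$, (C3) gives
$$\Pr\big(|h_{\tilde e}(v)|<3\mu\big)\le6\mu M/\rho_0<2^{-k}.$$
Fix a $v$ that avoids all these events. Let $Q=Q(v,\rho_1)$, with $\rho_1\gtrsim1$ so small that every $h_{\tilde e}(z_S)$ stays within $\mu/2$ of $h_{\tilde e}(v)$ on $Q$.

By (6), at each point of $Q$ we have $|f-g|<\mu$ if $g$ has pattern $\psi(e)$ or $\psi(e^{(j)})$, and $|f-g|>\mu$ otherwise. Since $Q$ is connected and $f-g$ is continuous, one alternative holds throughout $Q$. The mean-square bound excludes the second. Hence $z'_{S'}(Q)$ is an open connected subset of the union of two closed orthants.

It meets the interiors of both. Otherwise, being open, it would lie in one closed orthant, and $g$ would be affine on $Q$. Each side of $\{z_j=0\}$ in $Q$ contains a set $Q(v',\rho')$ with $\rho'\gtrsim1$. Markov's inequality and Fact 1 would then give $f^e\approx f^{e^{(j)}}$, which is false.

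Suppose the two orthants differed in two coordinates $i$ and $i'$. By connectedness, $z'_{S'}(Q)$ contains a point whose $i$th coordinate is zero. By openness, it contains two points with the same nonzero $i'$th coordinate and opposite signs in the $i$th. One of them lies in neither orthant, a contradiction.

So $\psi$ is a bijection of cubes that maps edges to edges. Every such map consists of a permutation and sign changes:
$$\psi(e)_{\sigma j}=\tau_je_j$$
for a bijection $\sigma:S\to S'$ and signs $\tau_j$.

**Step 4: The neurons are proportional.** Subtract (6) at $e^{(j)}$ from (6) at $e$, and use (1) in both networks:
$$\tau_j\,\kappa_{o,\sigma j}'^{\,\psi(e)}\,z_{\sigma j}'^{\,\psi(e)}\approx\kappa_{oj}^e\,z_j^e.$$
The right side has norm $\gtrsim1$, and both factors on the left have size $\lesssim1$. Hence both have size $\gtrsim1$, and
$$z_{\sigma j}'^{\,\psi(e)}\approx\lambda_j^ez_j^e,\qquad1\lesssim|\lambda_j^e|\lesssim1. \tag{7}$$
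Evaluating at a point of $\Omega_e$ shows that $\lambda_j^e$ has sign $\tau_j$.

Next subtract (7) at $e^{(i)}$ from (7) at $e$. Using (1) again, and (7) for neuron $i$,
$$e_i\,\kappa_{\sigma j,\sigma i}'^{\,\psi(e)}\,|\lambda_i^e|\,z_i^e\approx\big(\lambda_j^e-\lambda_j^{e^{(i)}}\big)z_j^e+e_i\,\lambda_j^{e^{(i)}}\kappa^e_{ji}\,z_i^e .$$
If $i\ne j$, (5) lets us compare coefficients. If $i=j$, both path sums vanish. In either case,
$$\lambda_j^e\approx\lambda_j^{e^{(i)}},\qquad\kappa_{\sigma j,\sigma i}'^{\,\psi(e)}\,|\lambda_i^e|\approx\lambda_j^e\,\kappa_{ji}^e .$$
The cube is connected, so all the $\lambda_j^e$ are $\approx$ one number $\lambda_j$. Now (6) and (7) give (a), and the last display gives (b). ∎

### A.4 Proof of Theorem 1

Apply Lemmas 1 and 2 to each set $S=S_0\cup\{i,j\}$. Denote the results by $\sigma_S$ and $\lambda_{S,j}$.

**The matchings preserve layers.** Let $i,j\in S$ lie in consecutive layers. By (G2) and Lemma 2(b), a path sum from $\sigma_Si$ to $\sigma_Sj$ is nonzero, so $l(\sigma_Si)<l(\sigma_Sj)$. Every neuron of $S$ belongs to a chain in $S$ with one neuron from each layer. Since $g$ has only $D$ hidden layers, $\sigma_S$ preserves layers. Lemma 2(b) becomes
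$$W'_{\sigma_Sj,\sigma_Si}\,|\lambda_{S,i}|\approx\lambda_{S,j}W_{ji}. \tag{8}$$
By Lemma 2(a) and Fact 1, this also holds when $j$ is in the first layer and $i$ is an input coordinate, with $\sigma_Si=i$ and $\lambda_{S,i}=1$.

**The matchings agree.** We show by induction on the layer that $\sigma_Sj$ does not depend on $S\ni j$, and that $\lambda_{S,j}\approx\lambda_j$ for one number $\lambda_j$.

Let $a,\tilde a$ be the two neurons of $S_0$ in the preceding layer, or the first two inputs if $l(j)=1$. By (8) and the induction hypothesis,
$$\big(W'_{\sigma_Sj,\sigma a},\ W'_{\sigma_Sj,\sigma\tilde a}\big)\approx\lambda_{S,j}\Big(\frac{W_{ja}}{|\lambda_a|},\ \frac{W_{j\tilde a}}{|\lambda_{\tilde a}|}\Big).$$
If two sets $S$ gave different values of $\sigma_Sj$, a $2\times2$ minor of $W'$ would be $\approx0$, contradicting (G2). They therefore give the same neuron $\sigma j$, and hence scalars that agree up to $\approx$.

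If $\sigma j=\sigma\tilde j$ for $j\neq\tilde j$, the same display makes a minor of $W$ be $\approx0$, which is again impossible. Since the widths are equal, $\sigma$ permutes each layer. In particular, every neuron of $g$ is matched.

**The agreement extends to $\mathcal X$.** We prove by induction on $l(j)$ that $z'_{\sigma j}\approx\lambda_jz_j$ on all of $\mathcal X$, including for $j=o$.

Use $t_+=(t+|t|)/2$ repeatedly, as in the abs-normal form of Griewank (2013). Every pre-activation becomes an affine function of $x$ plus a linear combination of absolute values of earlier pre-activations, with coefficients $\lesssim1$. By the induction hypothesis and the surjectivity of $\sigma$,
$$z'_{\sigma j}-\lambda_jz_j\approx u:=\ell+\sum_{l(i)<l(j)}\Delta_i|z_i|\quad\text{on }\mathcal X,$$
for an affine $\ell$ and scalars $\Delta_i$.

Fix $i$ with $l(i)<l(j)$. Use the corner $S=S_0\cup\{i,j\}$, or $S_0\cup\{i\}$ if $j=o$. On $\Omega_e$, the function $u$ equals the affine function
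$$u^e=\ell+\sum_{l(i')<l(j)}\Delta_{i'}e_{i'}z_{i'}^e,$$
where $e$ is extended to a gate assignment. Lemma 2(a) and Fact 1 give $u^e\approx0$ for every pattern $e$. Taking $e_i=+1$ and using (1),
$$u^e-u^{e^{(i)}}=\Big(2\Delta_i+\sum_{l(i)<l(i')<l(j)}e_{i'}\Delta_{i'}\kappa^e_{i'i}\Big)z_i^e .$$
Since $\|z_i^e\|\gtrsim1$, we obtain
$$|\Delta_i|\lesssim\epsilon+\max_{l(i)<l(i')<l(j)}|\Delta_{i'}|,$$
where an empty maximum is zero. Descending through at most $D$ layers gives $\Delta_i\approx0$ for every $i$.

Finally, $u^e\approx0$ gives $\ell\approx0$. When $l(j)=1$, only this last step is needed, with $S=S_0\cup\{j\}$. Thus $u\approx0$ on $\mathcal X$, which completes the induction. The case $j=o$ is the asserted inequality. ∎

### A.5 Proof of Theorem 2

Let $1\le\bar B\lesssim1$ bound $|g-r|$ over $g\in\mathcal F_M$. The estimate $\hat r$ minimizes
$$\mathcal L(g)=\sum_{i=1}^n\big[(g-r)^2(x_i)-2\xi_i(g-r)(x_i)\big].$$
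Take $\theta=1/(4\bar B^2)$. The noise assumption and the inequality $e^{-u}\le1-u/2$ on $[0,1]$ give
$$\mathbb E\,e^{-\theta\mathcal L(g)}\le\big(\mathbb E_{p_{\rm off}}e^{-\theta(g-r)^2/2}\big)^n\le e^{-\theta n\|g-r\|_{\rm off}^2/4}.$$

By (G1), $\mathcal F_M$ has a $1/n$-net $\mathcal N\subset\mathcal F_M$ in the uniform norm with $\log|\mathcal N|\lesssim\log(2n)$. Each of the following holds with probability at least $1-\delta/3$:

- $n\|g-r\|^2_{\rm off}/4\le\mathcal L(g)+\theta^{-1}\log(3|\mathcal N|/\delta)$ for all $g\in\mathcal N$;
- $\mathcal L(f)\le2n\zeta^2+2\log(3/\delta)$;
- $\max_i|\xi_i|\le\sqrt{2\log(6n/\delta)}$.

Rounding $\hat r$ to the net changes $\mathcal L$ by at most $2\bar B+2\max_i|\xi_i|$. Since $\mathcal L(\hat r)\le\mathcal L(f)$, we get
$$\|\hat r-f\|_{\rm off}\lesssim\zeta+\sqrt{\log(2n/\delta)/n}.$$
Theorem 1 gives the uniform bound.

The model $\hat\pi_\alpha$ maximizes $J_\alpha$ with $\hat r$ in place of $r$, so its regret is at most $2\varepsilon_n$. With $\Delta=r-\hat r$, the Gibbs variational formula and Hoeffding's lemma also give
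$$\sup_\pi J_\alpha(\pi)-J_\alpha(\hat\pi_\alpha)=\alpha\log\mathbb E_{\hat\pi_\alpha}e^{(\Delta-\mathbb E_{\hat\pi_\alpha}\Delta)/\alpha}\le\frac{\varepsilon_n^2}{2\alpha}.\qquad∎$$

## Appendix B. Guarantees for Networks with Gaussian Parameters

Let $p=\nu*N(0,s^2I)$, so that $p\le p_{\rm pre}\le2p$ on $\mathcal X$. Constants may depend on $D,A,s$. "With high probability" means with probability at least $1-m^{-\beta}$ for any prescribed $\beta$ and all large $m$. Constants in such statements may also depend on $\beta$.

Fix a set $S$ of $k\le2D+2$ hidden neurons, and put $T=S\cup\{o\}$.

### B.1 Steering a Few Neurons

The next proof uses Gaussian conditioning (Bolthausen, 2014). Montanari and Wu (2023) applied this technique to perturb the output of a random network.

**Lemma 3.** *There is a $d\times|T|$ matrix $U$, determined by the weights, whose singular values lie between two positive constants with high probability, and which has the following property. Let $x_0\sim\nu$ and $\gamma\sim N(0,I)$ be independent of each other and of the network. Let $\gamma^\perp$ be the part of $\gamma$ orthogonal to the range of $U$. For each fixed $t$ with $|t|\le m^{1/5}$, with high probability,*
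$$z_T(x_0+s\gamma^\perp+Ut)=t+O(\sqrt{\log m}),$$
*with constants independent of $t$.*

*Proof.* **Backward pass.** Put $V_{D+1}=(1)$. For $l=D,\dots,0$, define
$$G_l=2^{-1/2}\,W^{(l+1)\top}V_{l+1},\qquad V_l=[\,G_l,\ E_l\,].$$
The columns of $E_l$ are the coordinate vectors of the neurons of $S$ in layer $l$. Thus the columns of $V_l$ are indexed by the members of $T$ in layers at least $l$.

Given $V_{l+1}$, the rows of $G_l$ are independent $N(0,V_{l+1}^\top V_{l+1}/m_l)$ vectors. By downward induction, with high probability,
$$V_l^\top V_l=I+O\big(\sqrt{\log m/m}\big),\qquad\max_{i,j}|(G_l)_{ij}|=O\big(\sqrt{\log m/m_l}\big). \tag{9}$$
Set $U=V_0\,\mathrm{diag}(2^{l(j)/2-1})_{j\in T}$.

**Conditioning.** Let $P_l$ project onto the range of $V_l$. The backward pass reveals $W^{(l)}$ only through $P_lW^{(l)}$, and $P_l$ depends only on later layers. With fresh copies $\bar W^{(l)}$ of the weights, define
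$$\tilde W^{(l)}=(I-P_l)W^{(l)}+P_l\bar W^{(l)}.$$
These matrices have the original Gaussian laws. They are independent of one another and of $(V_0,\dots,V_D)$.

Run the network on $h^{(0)}=x_0+s\gamma^\perp+Ut$, and write $h^{(l)}=(z^{(l)})_+$. Put
$$a_l=V_l^\top z^{(l)},\qquad\chi_l=\tilde W^{(l)}h^{(l-1)}+b^{(l)}.$$
Then $\chi_l=\varsigma_l\gamma_l$, where $\varsigma_l^2=1+2|h^{(l-1)}|^2/m_{l-1}$ and $\gamma_l$ is a standard Gaussian vector independent of the backward pass. Moreover,
$$z^{(l)}=\chi_l+V_lc_l,\qquad c_l=(V_l^\top V_l)^{-1}(a_l-V_l^\top\chi_l).$$

**Forward pass.** All estimates below hold with high probability. We have $|h^{(0)}|=O(\sqrt d)$, and both $V_0^\top x_0$ and $V_1^\top b^{(1)}$ are $O(\sqrt{\log m})$. Since $a_1=\sqrt2\,V_0^\top h^{(0)}+V_1^\top b^{(1)}$,
$$(a_1)_j=2^{(l(j)-1)/2}t_j+O(\sqrt{\log m}).$$

Suppose inductively that $\varsigma_l=O(1)$ and $|a_l|=O(m^{1/5})$. Then $c_l=a_l+O(\sqrt{\log m})$. Also $|h^{(l)}|=O(\sqrt{m_l})$, so $\varsigma_{l+1}=O(1)$. With $\Gamma=\mathrm{diag}(\mathbf 1\{\gamma_l>0\})$, expand
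$$G_l^\top h^{(l)}=\varsigma_lG_l^\top(\gamma_l)_++G_l^\top\Gamma V_lc_l+\mathrm{err}.$$

Condition on $\gamma_l$ and $V_{l+1}$. The Gaussian law of $G_l$ shows that the first term is $O(\sqrt{\log m})$, and that
$$G_l^\top\Gamma V_l=[\,\tfrac12I,\ 0\,]+O\big(\sqrt{\log m/m}\big).$$

Coordinate $i$ contributes to $\mathrm{err}$ only if $|(\chi_l)_i|\le|(V_lc_l)_i|$. Its contribution is then at most $|(V_lc_l)_i|$ times the norm of row $i$ of $G_l$. By (9), the coordinates in $S$ contribute $o(1)$. For the others,
$$|(V_lc_l)_i|\le\delta_l:=Cm^{1/5}\sqrt{\log m/m_l}.$$
Since $\varsigma_l\ge1$, a binomial tail bound shows that at most $m_l\delta_l$ of them contribute. Their total is
$$O\big(m_l\delta_l^2\sqrt{\log m/m_l}\big)=O\big(m^{2/5}(\log m)^{3/2}/\sqrt{m_l}\big)=o(1).$$

Finally, $a_{l+1}=\sqrt2\,G_l^\top h^{(l)}+V_{l+1}^\top b^{(l+1)}$. For $l(j)>l$, we conclude that
$$(a_{l+1})_j=2^{-1/2}(a_l)_j+O(\sqrt{\log m}).$$
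This closes the induction and gives $z_j=(a_{l(j)})_j=t_j+O(\sqrt{\log m})$. ∎

### B.2 Corners Have Polynomial Mass below the Median

Let $\mathcal E$ be the event that all weights have magnitude at most $m$. It has high probability, and on it all pre-activations are $m^C$-Lipschitz.

Apply Lemma 3 on a sufficiently fine net of $[-\log m,\log m]^T$. The net has polynomial size, with an exponent independent of $\beta$. For some $H=O(\sqrt{\log m})$, with high probability,
$$|\gamma^\perp|\le2\sqrt d,\qquad\sup_{|t|_\infty\le\log m}\big|z_T(x_0+s\gamma^\perp+Ut)-t\big|_\infty\le H. \tag{10}$$
By Markov's inequality, with high probability over the network, (10) holds for at least half of the pairs $(x_0,\gamma)$.

For an independent $x\sim p$, each layer is conditionally centered Gaussian, with coordinate variance $O(1)$ with high probability. Hence $r(x)=O(\sqrt{\log m})$ with high probability. After enlarging $H$, Markov's inequality gives $|\mathrm{med}|\le H$ with high probability.

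Fix a pair satisfying (10), and fix $t_o\in[-2H-2,-2H-1]$. The continuous map
$$t_S\mapsto t_S-z_S(x_0+s\gamma^\perp+Ut)$$
sends $[-H,H]^S$ into itself, so it has a fixed point by Brouwer's theorem. The resulting point $y=x_0+s\gamma^\perp+Ut$ belongs to
$$Y=\{y:\ z_S(y)=0,\ \ r(y)\le\mathrm{med}-1,\ \ |y|\le3.5\sqrt d\}.$$

Since $|Ut|=O(\sqrt{\log m})$, the $N(x_0,s^2I)$ density at $y$ is at least $m^{-C}$ times the $(d-k-1)$-dimensional $N(0,s^2I)$ density at $s\gamma^\perp$.

Now project $y-x_0$ orthogonally to the columns of $U$ indexed by $S$. The image is $s\gamma^\perp+t_ou$, where $u$ is a fixed vector in the range of $U$ with norm bounded below by a constant. Orthogonal projection does not increase Hausdorff measure. Integrating over $\gamma^\perp$ and $t_o$, and then over $x_0$, gives
$$\int_Yp\,d\mathcal H^{d-k}\ge m^{-C_1}. \tag{11}$$

### B.3 Most of That Mass Is Clean

We first record an elementary bound. Let $P$ be a multilinear polynomial of degree $a$ in independent variables with densities at most $K$. If some monomial of degree $a$ has coefficient $\pm1$, then
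$$\Pr(|P|\le t^a)\le2aKt. \tag{12}$$
To prove this, condition on the variables outside the monomial, write $P=X_1P_1+P_0$, and apply induction to $P_1$.

We next use the coarea formula with random biases, following Hanin and Rolnick (2019). Let $\hat z$ denote the pre-activations when the outputs of the neurons in $S$ are replaced by zero. On the corner, $\hat z=z$. Also $\hat z_S=b_S+F$, where neither $F$ nor the other pre-activations depend on $b_S$.

Call a point $x$ with $|x|\le4\sqrt d$ *bad* if (C1), (C2) or (C3) fails when evaluated with the values and gates of $\hat z(x)$ outside $S$. This property does not depend on $b_S$. The density of $b_S$ is at most one, and on $\mathcal E$ the Jacobian of $F$ is at most $m^C$. The coarea formula therefore gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{Y\setminus Z_S}p\,d\mathcal H^{d-k}\Big]\le m^C\sup_{|x|\le4\sqrt d}\Pr(\mathcal E,\ x\text{ is bad}). \tag{13}$$

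Fix such an $x$. Because of the random biases, (C1) fails with probability at most $N/M$.

For the other two conditions, condition on $\hat z_j(x)$ for all hidden $j\notin S$. This fixes the gates and the activation vectors $\hat h^{(l)}$. Except with probability $e^{-cm}$, every $|\hat h^{(l)}|$ is $O(\sqrt{m_l})$ and every layer has at least $k$ open neurons outside $S$.

Each weight row has been conditioned on at most one linear measurement, whose noise is its bias. The rows therefore remain independent Gaussians, with precision matrices at most
$$\tfrac12m_{l-1}I+\hat h^{(l-1)}\hat h^{(l-1)\top}\preceq m^CI.$$
So the weights can be written as independent $N(0,m^{-C})$ variables plus an independent remainder. Conditioning on the remainder, we may use (12) with $K=m^C$.

- For (C3), each $\kappa^e_{oj}$ is a nonempty sum of path monomials of equal degree.
- For (C2), take the $k\times k$ minor on the first $k$ inputs. By Lindström's lemma (1973), it is the signed sum of the weight products of all vertex-disjoint path systems from those inputs to $S$, through open neurons outside $S$. At least one system exists. Distinct systems give distinct multilinear monomials of the same degree, which is at most $kD$. On $\mathcal E$, the least singular value is at least $m^{-C}$ times the magnitude of this minor.

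By (12), the right side of (13) is therefore at most
$$m^C\big(M^{-c}+e^{-cm}\big). \tag{14}$$

### B.4 Proof of Theorem 3

Choose any $S_0$. Take $\beta$ large enough for a union bound over the at most $N^2$ sets $S=S_0\cup\{i,j\}$, which fixes $C_1$ in (11). Then take $M$ to be a sufficiently large power of $m$. By (11), (14) and Markov's inequality, with probability $1-o(1/m)$ all these sets satisfy
$$\int_{Y\cap Z_S}p\,d\mathcal H^{d-k}\ge m^{-C_1}/2.$$

For $y\in Y$, the ball $B(y,1/M)$ lies in $\mathcal X\cap\{r\le\mathrm{med}\}$. Also $|\nabla\log p|\le2R/s^2$ on $\mathcal X$. By (2), it follows that $q(y)\ge p(y)/2$. Hence all the sets $S$ are covered.

It remains to check genericity. Gaussian tails give (G1), and (12) gives (G2). For (G3), expose the biases in layer order. For any set $S$ of neurons,
$$\mathbb E\,p_{\rm pre}\big(\max_{j\in S}|z_j|\le t\big)\le t^{|S|}.$$
Apply Markov's inequality at $t=2^{-a}$, $a\ge0$, with threshold $M(t/2)^{|S|-1/2}$. These inequalities imply (G3) by monotonicity. Their total failure probability is at most
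$$C\,N^{2D+3}M^{-1}\sum_{a\ge0}2^{-a/2}=o(1/m).$$
Up to polynomial factors, the arguments for (G2) and (G3) use only independence and bounded densities.

The bound on the median was proved in Appendix B.2. Lemma 3 with $S=\emptyset$ and $t=m^{1/5}$ gives a point of $\mathcal X$ with reward at least $m^{1/5}/2$. ∎

### B.5 Proof of Corollary 1

Apply Theorem 3, and then Theorem 2 with $\zeta=0$ and $\delta=1/m$. For $C'$ large, $2\varepsilon_n\le\varepsilon/3$.

Let $x^\star$ maximize $r$, and let $\pi$ be uniform on $(1-u)x^\star+u\mathcal X$, where $u=\varepsilon m^{-C}$. Since $r$ has a polynomial Lipschitz constant, a large enough $C$ gives $\mathbb E_\pi[r]\ge r(x^\star)-\varepsilon/3$.

The function $\log p_{\rm pre}$ varies by at most $2R^2/s^2$ on $\mathcal X$. Hence, for $C'$ large,
$$\alpha\,\mathrm{KL}(\pi\|p_{\rm pre})\le\alpha\big(d\log(1/u)+2R^2/s^2\big)\le\varepsilon/3 .$$
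Therefore
$$\mathbb E_{\hat\pi_\alpha}[r]\ge J_\alpha(\hat\pi_\alpha)\ge J_\alpha(\pi)-2\varepsilon_n\ge r(x^\star)-\varepsilon.\qquad∎$$
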